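# THE NUMBER OF CONSTRAINTS NEEDED IN AN ACTIVE-SET PRECONDITIONER FOR NONCONVEX INTERIOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active-set preconditioner for the KKT equations of an interior method is a constraint preconditioner from which most of the constraint rows have been removed. We ask how many rows must remain if the barrier parameter need not be small, the retained rows may be reweighted, and the Hessian approximation $M$ is fixed and possibly indefinite. Suppose that $M+A^TD^{-1}A$ is positive definite, and let $\rho_1\ge\dots\ge\rho_n$ bound the eigenvalues of $A^TD^{-1}A$ relative to this matrix. For a relative accuracy $0<\epsilon<1$ with $\rho_1\ge2\epsilon$, the worst-case number of rows is shown to be within absolute constant factors of

$$\#\{(i,j): i\le j,\ \rho_i\rho_j\ge\epsilon^2 i\}+\sum_j\min\{1,\rho_1\rho_j/\epsilon^2\}.$$

Up to constants, the upper bound implies the Batson–Spielman–Srivastava, stable-rank, and Carathéodory bounds for sums of rank-one matrices. For some spectra it improves on all three by a power of $n$. If the Hessian has $k$ negative eigenvalues, then $O(nk+n/\epsilon^2)$ reweighted rows suffice to reproduce the inertia of the KKT matrix, whether or not that inertia is correct. For $1\le k\le n/2$, there are problems with a diagonal Hessian and $k(n-k)$ constraints in which the loss of a single row makes the condition number of the preconditioned matrix as large as we please, for every diagonal $M$ and all weights. The upper bounds are constructive, but the construction is not proposed as a fast algorithm.

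**Key words.** nonconvex optimization, interior methods, KKT systems, constraint preconditioning, active-set preconditioning, inertia, spectral sparsification

**AMS subject classifications.** 65F08, 65K05, 90C26, 90C51, 15A42

## 1. Introduction

The subject of this paper is the size of preconditioners for the KKT matrix

$$B=\begin{pmatrix}H&-A^T\\-A&-D\end{pmatrix},\tag{1.1}$$

where $H$ is symmetric of order $n$, $A$ is $m\times n$, and $D$ is diagonal and positive definite. In an interior method, $H$ is the Hessian of the Lagrangian and $A$ is the constraint Jacobian. The matrix $B$ has *correct inertia* if $H+A^TD^{-1}A$ is positive definite. Forsgren, Gill, and Griffin [5] embed $B$ in the family

$$B(\nu)=\begin{pmatrix}H+(1+\nu)A^TD^{-1}A&\nu A^T\\ \nu A&\nu D\end{pmatrix}.\tag{1.2}$$

The member $B(1)$, the *doubly augmented* matrix, is positive definite exactly when the inertia is correct. They apply the preconditioned conjugate-gradient (PCG) method to it with the constraint preconditioner $P(1)$, where $P(\nu)$ is obtained from $B(\nu)$ by substituting an approximation $M$ for $H$ (cf. Keller, Gould, and Wathen [7]).

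When $m$ is much larger than $n$, it is desirable to leave most rows of $A$ out of the matrix that must be factored. It is shown in [5, Theorem 4.1] that the rows with large diagonals of $D$ may be left out asymptotically, as the barrier parameter $\mu$ tends to zero. A related preconditioner is due to Lukšan, Matonoha, and Vlček [12]. These results do not limit the number of rows needed before the diagonals separate, or when many constraints are active. We therefore ask: *how many rows does an active-set preconditioner need at an arbitrary iterate, and how does this number depend on the nonconvexity of the problem?*

### 1.1. Discarding rows in the nonconvex case

The retained rows must be reweighted if their number is to be independent of $m$. For example, if $n=1$, $M=0$, and all rows and diagonals are equal, then an unweighted subset with relative error $\epsilon$ contains at least $(1-\epsilon)m$ rows.

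With weights, the convex case is governed by the theorem of Batson, Spielman, and Srivastava [3]: a sum of positive-semidefinite rank-one matrices can be approximated to relative accuracy $\epsilon$ by $O(n/\epsilon^2)$ reweighted terms. This order is optimal in general; see Srivastava and Trevisan [15]. Sparsification has been used in interior methods for linear programming by Lee and Sidford [11]. For rules that discard constraints in convex quadratic programming, see Laiu and Tits [9].

If $M$ is indefinite, there is cancellation in the sum $M+A^TD^{-1}A$. An error that is small relative to $A^TD^{-1}A$ may then be large relative to the sum, and may change its inertia. The cancellation is measured by the eigenvalues $\rho_1\ge\dots\ge\rho_n$ of

$$(M+A^TD^{-1}A)^{-1}A^TD^{-1}A.$$

One of these exceeds unity for each negative eigenvalue of $M$, and it may do so by any amount.

Three general bounds apply. The theorem of [3] gives $O(n\rho_1^2/\epsilon^2)$ rows. The stable-rank theorem of Cohen, Nelson, and Woodruff [4] gives $O(\rho_1\sum_j\rho_j/\epsilon^2)$ rows; see also Kyng, Luh, and Song [8]. Carathéodory's theorem gives $n(n+1)/2$ rows with no error. We are not aware of a bound that is sharp for general spectra.

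### 1.2. A sharp bound on the number of rows

For a nonincreasing sequence $\lambda$ of $n$ nonnegative numbers, define

$$N(\lambda)=\#\{(i,j):1\le i\le j\le n,\ \lambda_i\lambda_j\ge i\}+\sum_{j=1}^n\min\{1,\lambda_1\lambda_j\}.\tag{1.3}$$

Assume that $M+A^TD^{-1}A$ is positive definite and that $\rho_1\ge2\epsilon$. The main result (Theorem 4.2) is that the worst-case number of rows needed for accuracy $\epsilon$, over all problems whose eigenvalues are bounded by $\rho$, is $\Theta(N(\rho/\epsilon))$. No logarithmic factors are lost.

In particular, suppose that $\epsilon$ is fixed, $M$ has at most $k$ negative eigenvalues, and $\rho_1\le\bar\rho$ with $\bar\rho\ge1$. The worst-case number of rows is then of order

$$n+n\min\{k,\bar\rho\}+k\min\{k,\bar\rho^{\,2}\}.\tag{1.4}$$

Thus it stops growing, at order $n(k+1)$, as the matrix approaches singularity. For $k=n^{3/4}$ and $\bar\rho=n^{1/2}$, the order is $n^{3/2}$, whereas the three bounds of section 1.1 give $n^2$, $n^{7/4}$, and $n^2$. There is also a gain in the convex case. If $\rho_j=j^{-a}$ for a fixed $a>1$, and $n\ge\epsilon^{-2/a}$, then $N(\rho/\epsilon)$ has order $\epsilon^{-2/a}$, while the stable-rank bound has order $\epsilon^{-2}$.

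The upper bound draws on several known ideas. Sparsification by repeated partial coloring is due to Reis and Rothvoss [14]. The deterministic walk, including its confinement to a subspace, follows Lau, Wang, and Zhou [10], who build on [1, 13]. The resolvent barrier comes from [3], and a weighted form appears in [4]. Sparsifiers that preserve selected eigenpairs exactly are studied by Babecki, Steinerberger, and Thomas [2]. The bound $O(nk+n/\epsilon^2)$ by itself could be derived from [10] once the equations of Theorem 5.2 have been identified. The new ingredients needed for (1.3) are the set of matrix entries to be reproduced exactly, the estimate (3.2) for the other entries, and the stability result of Lemma 3.2.

Section 2 defines the preconditioners, and sections 3 and 4 give the upper and lower bounds. Section 5 treats Hessians with a given number of negative eigenvalues, including the case of wrong inertia.

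### 1.3. Notation and assumptions

We write $\|\cdot\|$ for the two-norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_l$ for a coordinate vector. The inertia of a symmetric $X$ is $\operatorname{In}(X)$, and its eigenvalues are $\operatorname{eig}_1(X)\ge\operatorname{eig}_2(X)\ge\cdots$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. A nonincreasing sequence $\lambda$ *dominates* a matrix with real eigenvalues if its $j$th largest eigenvalue is at most $\lambda_j$ for every $j$. For positive-semidefinite $X$, we write $N(X)$ for (1.3) evaluated at the eigenvalues of $X$. Note that $N$ is nondecreasing in each argument.

The rows of $A$ are $a_l^T$, and the diagonals of $D$ are $d_l$. Throughout, $0<\epsilon<1$. No assumption is made on the rank of $A$ or on the sizes of the $d_l$.

Every matrix (1.1) occurs on the barrier trajectory of a quadratic program. Indeed, given $\mu>0$, set $c_l=(\mu d_l)^{1/2}$ and $y_l=\mu/c_l$. Then $(0,y)$ satisfies the perturbed optimality conditions for minimizing $y^TAx+\frac12x^THx$ subject to $Ax+c\ge0$, and $c_l/y_l=d_l$.

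## 2. A weighted family of preconditioners

For a vector $w$ of $m$ weights, let

$$E=A^TD^{-1}A,\qquad E_w=\sum_{l=1}^m\frac{w_l}{d_l}a_la_l^T,\qquad S=M+E,\qquad S_w=M+E_w.$$

**Definition 2.1** (weighted active-set preconditioner). *For $w\ge0$ and $\nu\ne0$, let*

$$P_w(\nu)=\begin{pmatrix}S_w+\nu E&\nu A^T\\ \nu A&\nu D\end{pmatrix}.$$

*The rows with $w_l\neq0$ are said to be retained. If $S$ is positive definite, then $w$ is called $\epsilon$-accurate when $(1-\epsilon)S\preceq S_w\preceq(1+\epsilon)S$.*

Unit weights give $P(\nu)$, and weights in $\{0,1\}$ give the first active-set preconditioner of [5]. As in [5, Lemma A.1],

$$P_w(\nu)=\begin{pmatrix}I&A^TD^{-1}\\&I\end{pmatrix}\begin{pmatrix}S_w&\\&\nu D\end{pmatrix}\begin{pmatrix}I&\\D^{-1}A&I\end{pmatrix},\tag{2.1}$$

and $B(\nu)$ has the same factorization with $H+E$ in place of $S_w$. If $s$ rows are retained, a solve with $S_w$ amounts to a solve with a KKT matrix of order $n+s$. This matrix is formed from $M$, the retained rows, and the diagonals $d_l/w_l$.

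**Proposition 2.2** (effect of the weights on the spectrum). *Let $\nu>0$, let $S$ be positive definite, and let $w$ be $\epsilon$-accurate. Then $P_w(\nu)$ is positive definite. Each eigenvalue of $P_w(\nu)^{-1}B(\nu)$ is the corresponding eigenvalue of $P(\nu)^{-1}B(\nu)$ times a factor in $[(1+\epsilon)^{-1},(1-\epsilon)^{-1}]$.*

*Proof.* By (2.1), $(1-\epsilon)P(\nu)\preceq P_w(\nu)\preceq(1+\epsilon)P(\nu)$. The result follows from Lemma A.1(c). ∎

If $S$ is positive definite, the identity $S^{-1}E=I-S^{-1}M$ and Sylvester's law show that the number of eigenvalues of $S^{-1}E$ greater than one equals the number of negative eigenvalues of $M$.

These large eigenvalues cannot be removed without cost by choosing $M\succeq0$. If the inertia is correct and $M\succeq0$, then $S\succeq E$. It follows that $P(\nu)^{-1}B(\nu)$ has an eigenvalue no greater than the reciprocal of the largest eigenvalue of $(H+E)^{-1}E$.

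## 3. An upper bound on the number of rows

This section and the next concern the approximation of a sum of rank-one matrices with error at most one in the two-norm. The preconditioning problem is reduced to this form in Theorem 4.2.

### 3.1. Properties of the count

Given $\lambda$, define

$$h_j=\#\{i\le j:\lambda_i\lambda_j\ge i\},\qquad\gamma_j=\min\{1,\lambda_1\lambda_j\},\qquad f_j=h_j+\gamma_j,$$

so that $N(\lambda)=\sum_jf_j$. The indices counted by $h_j$ are $1,\dots,h_j$. If $h_j\ge1$, then $\gamma_j=1$.

**Lemma 3.1** (bounds for one column). *For each $j$, the following hold.*

(a) *$f_j\le2(q+\lambda_{q+1}\lambda_j)$ for every integer $q$ with $0\le q<n$.*

(b) *If $\lambda_i\lambda_j<\min\{i,j\}$, then $\lambda_i\lambda_j\le f_j$. In particular, if $h_j<j$, then $\lambda_{h_j+1}\lambda_j\le f_j$.*

*Proof.* If $h_j>q$, then $h_j\le\lambda_{h_j}\lambda_j\le\lambda_{q+1}\lambda_j$. Also, $\gamma_j\le q$ if $q\ge1$, and $\gamma_j\le\lambda_1\lambda_j$ if $q=0$. This proves (a).

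Part (b) is immediate if $h_j=j$. Otherwise, let $q=h_j$, so that $\lambda_{q+1}\lambda_j<q+1$. If $q\ge1$, then $f_j=q+1$, and if $q=0$, then $f_j=\lambda_1\lambda_j$. In either case $\lambda_{q+1}\lambda_j\le f_j$. Every $i$ satisfying the hypothesis of (b) exceeds $q$, and the result follows. ∎

The choice $q=0$ gives

$$N(\lambda)\le2\lambda_1\sum_j\lambda_j\le2n\lambda_1^2,\tag{3.1}$$

and clearly $N(\lambda)\le n(n+3)/2$. Hence $N(\rho/\epsilon)$ is never of larger order than any of the three bounds in section 1.1.

Rows will be removed in stages. An error of norm one can enlarge many small eigenvalues, and so could increase $N$ substantially. One linear equation is enough to prevent this.

**Lemma 3.2** (stability of the count). *Let $\lambda_1>1$, and let $V$ be diagonal with $0\preceq V\preceq\operatorname{diag}(\lambda)$. There is a linear functional $\ell$ such that $N(\widetilde V)\le10N(\lambda)$ for every $\widetilde V\succeq0$ with $\|\widetilde V-V\|\le1$ and $\ell(\widetilde V)=\ell(V)$.*

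*Proof.* Let $k\ge1$ be the number of $\lambda_j$ greater than one, and let $\lambda_i^+=\max\{\lambda_i,1\}$. Quantities associated with $\widetilde V$ are marked with a tilde. By Weyl's inequality, $\tilde\lambda_i\le\lambda_i+1\le2\lambda_i^+$.

First let $j\le k$. If $h_j=j$, then $\tilde f_j\le j+1=f_j$. Otherwise, Lemma 3.1 with $q=h_j$ gives

$$\tilde f_j\le2(h_j+4\lambda_{h_j+1}\lambda_j)\le10f_j.$$

For $j>k$ we have $\lambda_j^2\le1<j$, and hence $h_j<j$. Define

$$\ell(X)=\sum_{j>k}\lambda^+_{h_j+1}X_{jj},\qquad\varphi(t)=\min_{0\le q<n}\,(q+2\lambda^+_{q+1}t).$$

Since $\lambda_j\le\gamma_j$ for $j>k$, Lemma 3.1(b) implies that $\ell(V)\le\sum_{j>k}f_j$. The function $\varphi$ is concave and increasing, and $\tilde f_j\le2\varphi(\tilde\lambda_j)$ by Lemma 3.1(a). Parts (a) and (b) of Lemma A.1, applied to the trailing principal submatrix of $\widetilde V$ of order $n-k$, give

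$$\sum_{j>k}\tilde f_j\le2\sum_{j>k}\varphi(\widetilde V_{jj})\le2\sum_{j>k}h_j+4\ell(\widetilde V)\le6\sum_{j>k}f_j.$$

Adding the two ranges of $j$ completes the proof. ∎

### 3.2. Removing a fixed fraction of the rows

**Lemma 3.3** (one stage). *Let $v_1,\dots,v_s\in\mathbb R^n$, and define $V=\sum_lv_lv_l^T$ and $\Delta(x)=\sum_lx_lv_lv_l^T$. Let $\tau>0$ satisfy $\tau\ge N(V)$, and let $\mathcal L$ be a subspace of $\mathbb R^s$ of codimension at most $L$. If $s\ge4(\tau+L+2)$, then there is an $x\in\mathcal L\cap[-1,1]^s$, with at least $s/4$ entries equal to $-1$, such that*

$$\|\Delta(x)\|\le108\sqrt{\tau/s}.$$

*Proof.* Choose orthonormal coordinates in which $V=\operatorname{diag}(\lambda)$, with $\lambda$ nonincreasing. Define

$$\mathcal Z=\{y:\Delta(y)_{ij}=0\text{ whenever }\lambda_i\lambda_j\ge\min\{i,j\}\},\qquad\Omega=\operatorname{diag}(4f_j+\tau/n).$$

By symmetry, $\mathcal Z$ has codimension at most $\sum_jh_j\le\tau$. Also, $\operatorname{tr}\Omega\le5\tau$.

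*An estimate on $\mathcal Z$.* For each integer $b$, let $I_b$ be the coordinate projector onto the indices $i$ with $2^{b-1}<\lambda_i\le2^b$. Let $J_b$ be the coordinate projector onto the indices $j$ such that $\lambda_i\lambda_j<\min\{i,j\}$ for at least one of these $i$. A row of $\Delta(y)$ with $\lambda_i=0$ vanishes, and so

$$\Delta(y)=\sum_bI_b\,\Delta(y)\,J_b\qquad\text{for }y\in\mathcal Z.$$

If $j$ is an index of $J_b$, then $2^b\lambda_j\le2f_j$ by Lemma 3.1(b). Summing a geometric series gives the second of the inequalities

$$\sum_b2^{-b}I_bVI_b\preceq I,\qquad\sum_b2^bJ_bVJ_b\preceq\Omega,$$

and the first follows from the definition of $I_b$.

Given positive-semidefinite matrices $Y$ and $R$, consider the linear map

$$\mathcal Ty=\sum_bY^{1/2}I_b\,\Delta(y)\,J_bR^{1/2},$$

which equals $Y^{1/2}\Delta(y)R^{1/2}$ on $\mathcal Z$. The Cauchy–Schwarz inequality over the pairs $(l,b)$ gives

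$$\begin{aligned}\sum_l\|\mathcal Te_l\|_F&\le\sum_{l,b}\|Y^{1/2}I_bv_l\|\,\|R^{1/2}J_bv_l\|\\&\le\Big(\sum_b2^{-b}\operatorname{tr}(YI_bVI_b)\Big)^{1/2}\Big(\sum_b2^{b}\operatorname{tr}(RJ_bVJ_b)\Big)^{1/2}\\&\le\big(\operatorname{tr}Y\,\operatorname{tr}(R\Omega)\big)^{1/2}.\end{aligned}$$

By Lemma A.2, every subspace of $\mathcal Z$ of dimension $d\ge1$ contains a unit vector $y$ such that

$$\operatorname{tr}\big(Y\Delta(y)R\Delta(y)\big)\le\operatorname{tr}Y\,\operatorname{tr}(R\Omega)/d^2.\tag{3.2}$$

Taking $d=1$, with $Y$ and $R$ projectors of rank one, shows also that

$$\|\Delta(y)\|\le\sqrt{5\tau}\qquad\text{for every unit }y\in\mathcal Z.\tag{3.3}$$

*A potential function.* For symmetric $X$, let

$$\Psi(X)=\min_{u>\|X\|}\Big\{u+\frac1s\operatorname{tr}\big(\Omega(uI-X)^{-1}\big)+\frac1s\operatorname{tr}\big(\Omega(uI+X)^{-1}\big)\Big\}.$$

The minimum is attained because $\Omega$ is positive definite. We have $\Psi(X)\ge\|X\|$ and $\Psi(0)\le2\sqrt{10\tau/s}$. At the minimizing $u$, set

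$$R_\pm=(uI\mp X)^{-1},\qquad Y_\pm=\tfrac1sR_\pm\Omega R_\pm,\qquad R=R_++R_-,\qquad Y=Y_++Y_-.$$

Stationarity in $u$ gives $\operatorname{tr}Y=1$. The Cauchy–Schwarz inequality and the bound $\Omega\succeq(\tau/n)I$ then yield

$$\operatorname{tr}(R\Omega)\le\sqrt{10\tau s},\qquad\|R_\pm\|\le\sqrt{ns/\tau}.\tag{3.4}$$

Let $y\in\mathcal Z$ be a unit vector, let $\delta=\Delta(y)$, and let $0\le t\le t_0$, where $t_0=(20ns)^{-1/2}$. By (3.3) and (3.4), $t\|R_\pm^{1/2}\delta R_\pm^{1/2}\|\le\frac12$. Since $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le\frac12$, it follows that

$$0\prec\big(uI\mp(X+t\delta)\big)^{-1}\preceq R_\pm\pm tR_\pm\delta R_\pm+2t^2R_\pm\delta R_\pm\delta R_\pm.$$

Using the same $u$ in the definition of $\Psi(X+t\delta)$, we obtain

$$\Psi(X+t\delta)\le\Psi(X)+t\operatorname{tr}\big((Y_+-Y_-)\delta\big)+2t^2\operatorname{tr}(Y\delta R\delta).\tag{3.5}$$

*The walk.* Start from $x=0$. While fewer than $s/2$ entries of $x$ equal $\pm1$, form the matrices above with $X=\Delta(x)$. Consider the vectors $y\in\mathcal L\cap\mathcal Z$ that vanish wherever $|x_l|=1$ and satisfy

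$$x^Ty=0,\qquad\operatorname{tr}\big((Y_+-Y_-)\Delta(y)\big)=0.$$

They form a subspace of dimension greater than $s/2-(\tau+L+2)\ge s/4$. Choose a unit $y$ in this subspace that satisfies (3.2). Replace $x$ by $x+ty$, where $t\le t_0$ is as large as possible subject to $x+ty\in[-1,1]^s$.

This step increases $\|x\|^2$ by $t^2$. By (3.2), (3.4), and (3.5), it increases $\Psi(\Delta(x))$ by at most $32(t^2/s)\sqrt{10\tau/s}$. Each step either has $t=t_0$ or fixes another entry at $\pm1$. As $\|x\|^2\le s$, the walk ends after at most $s+20ns^2$ steps, and then

$$\|\Delta(x)\|\le\Psi(\Delta(x))\le34\sqrt{10\tau/s}\le108\sqrt{\tau/s}.$$

One of $x$ and $-x$ has at least $s/4$ entries equal to $-1$. ∎

**Theorem 3.4** (sparse sums with a prescribed spectrum). *Let $V=\sum_{l=1}^mu_lu_l^T$ be dominated by a sequence $\lambda$ with $\lambda_1>1$, and let $L$ linear functionals on $\mathbb R^m$ be given. There is a vector $w\ge0$ with at most $10^7N(\lambda)+4L$ nonzero entries such that*

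$$\Big\|\sum_lw_lu_lu_l^T-V\Big\|\le1,$$

*and each functional has the same value at $w$ as at the vector of ones.*

*Proof.* Work in an eigenbasis of $V$, and let $\ell$ be given by Lemma 3.2. Set $\tau=10N(\lambda)\ge10$ and $s_0=10^6\tau+4L$, and write $V_w=\sum_lw_lu_lu_l^T$. Starting from unit weights, we maintain the conditions $w\ge0$, $\|V_w-V\|\le1$, and $\ell(V_w)=\ell(V)$, together with the $L$ given equations. Lemma 3.2 then ensures that $N(V_w)\le\tau$.

Suppose that $w$ has $s>s_0$ nonzero entries. Apply Lemma 3.3 to the $s$ vectors $w_l^{1/2}u_l$. For $\mathcal L$, take the set of $x$ such that the change $w_l\leftarrow w_l(1+x_l)$ preserves all $L+1$ equations. After this change the weights are nonnegative, at most $3s/4$ of them are nonzero, and $V_w$ has moved by at most $108\sqrt{\tau/s}$.

After any number of stages, the accumulated error is at most

$$108\sqrt{\tau/s_0}\,\sum_{r\ge0}(3/4)^{r/2}<807\sqrt{\tau/s_0}<1.$$

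Thus the conditions are maintained, and the process continues until $s\le s_0$. ∎

The construction is deterministic. In exact arithmetic it takes $O(nm^2)$ steps, each consisting of a univariate convex minimization and standard matrix decompositions. No attempt has been made to reduce the constants.

## 4. A matching lower bound

**Theorem 4.1** (sums that have no sparser approximation). *Let $\lambda$ be a nonincreasing nonnegative sequence with $\lambda_1\ge2$. There are vectors $u_l$, each with at most two nonzero entries, such that $V=\sum_lu_lu_l^T$ is dominated by $\lambda$ and every real $w$ with $\|\sum_lw_lu_lu_l^T-V\|\le1$ has at least $N(\lambda)/736$ nonzero entries.*

*Proof.* We give one example for each term of (1.3). In both, the argument uses the fact that every row of the error matrix has norm at most one.

For the first example, let $g_j=\lfloor h_j/32\rfloor$, and let $n_i$ be the number of $j$ with $g_j\ge i$. For each pair with $1\le i\le g_j$, which implies that $i<j$, include the vector

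$$u_{ij}=\alpha_{ij}e_i+\beta_{ij}e_j,\qquad\alpha_{ij}^2=\frac{\lambda_i}{4n_i},\qquad\beta_{ij}^2=\frac{\lambda_j}{4g_j}.$$

Then $V_{ii}\le\lambda_i/2$. As each vector has two nonzero entries, $V\preceq2\operatorname{diag}(V_{11},\dots,V_{nn})\preceq\operatorname{diag}(\lambda)$. Moreover, $\lambda_i\lambda_j\ge\lambda_{h_j}\lambda_j\ge h_j\ge32g_j$, and hence $\alpha_{ij}^2\beta_{ij}^2\ge2/n_i$.

Entry $(i,j)$ of the error is $(w_{ij}-1)\alpha_{ij}\beta_{ij}$. Therefore, for each $i$, at most $n_i/2$ of the weights $w_{ij}$ can vanish. The number $s_1$ of nonzero weights satisfies

$$s_1\ge\tfrac12\sum_jg_j.\tag{4.1}$$

For the second example, let $\Gamma=\sum_{j\ge2}\gamma_j$. If $\Gamma=0$, use the single vector $\lambda_1^{1/2}e_1$, which must be retained. Otherwise, set $\kappa=3\lambda_1/4\ge3/2$. For each $j\ge2$ with $\lambda_j>0$, include

$$u_j=\alpha_je_1+\beta_je_j,\qquad\alpha_j^2=\kappa\gamma_j/\Gamma,\qquad\beta_j^2=\gamma_j/\lambda_1.$$

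The Gram matrix of these vectors is $\operatorname{diag}(\beta_j^2)+\alpha\alpha^T$. Its largest eigenvalue is at most $1/\lambda_1+\kappa\le\lambda_1$. By Lemma A.1(a), its $j$th eigenvalue is at most $\beta_j^2\le\lambda_j$ for $j\ge2$. Hence $\lambda$ dominates $V$.

Let $\mathcal C$ be the support of $w$, and let $s_2$ be its size. Entry $(1,1)$ of the error gives $\sum_{\mathcal C}w_j\alpha_j^2\ge\kappa-1\ge\kappa/3$, so that $s_2\ge1$. The rest of the first row gives $\sum_j(w_j-1)^2\alpha_j^2\beta_j^2\le1$. By the Cauchy–Schwarz inequality,

$$\frac\kappa3\le\sum_{\mathcal C}\alpha_j^2+\sum_{\mathcal C}(w_j-1)\alpha_j^2\le\frac{\kappa s_2}{\Gamma}+\Big(\sum_{\mathcal C}\frac{\alpha_j^2}{\beta_j^2}\Big)^{1/2}=\kappa\Big(\frac{s_2}\Gamma+\sqrt{\frac{4s_2}{3\Gamma}}\Big).$$

This forces $s_2>\Gamma/20$. Whether or not $\Gamma$ is zero, we conclude that

$$s_2\ge\frac{1+\Gamma}{21}=\frac1{21}\sum_j\gamma_j.\tag{4.2}$$

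Finally, $h_j\le32g_j+31\gamma_j$ for every $j$. Thus (4.1) and (4.2) give $N(\lambda)\le64s_1+672s_2$, and at least one of the two examples has the required property. ∎

Theorems 3.4 and 4.1 together answer the question of section 1.

**Theorem 4.2** (number of rows in an active-set preconditioner). *Let $\rho$ be a nonincreasing nonnegative sequence with $\rho_1\ge2\epsilon$. Let $s(\rho,\epsilon)$ be the least integer with the following property: whenever $S=M+E$ is positive definite and $\rho$ dominates $S^{-1}E$, there is an $\epsilon$-accurate $w\ge0$ that retains at most $s(\rho,\epsilon)$ rows. Then*

$$\frac1{736}\,N(\rho/\epsilon)\le s(\rho,\epsilon)\le10^7N(\rho/\epsilon).$$

*The lower bound holds for problems with $M=H$, $D=I$, and at most two nonzero entries in each row of $A$.*

*Proof.* Set $u_l=(\epsilon d_l)^{-1/2}S^{-1/2}a_l$. Then $\sum_lu_lu_l^T$ is dominated by $\rho/\epsilon$, and $w$ is $\epsilon$-accurate if and only if $\|\sum_l(w_l-1)u_lu_l^T\|\le1$. The upper bound follows from Theorem 3.4.

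For the lower bound, take the vectors of Theorem 4.1 with $\lambda=\rho/\epsilon$. Set $a_l=\epsilon^{1/2}u_l$, $D=I$, and $M=H=I-A^TA$, so that $S=I$. ∎

Some condition on $\rho_1$ is necessary, since $w=0$ is $\epsilon$-accurate when $\rho_1\le\epsilon$. Note also that weights that are $\epsilon$-accurate for $M$ remain so for $M+\sigma I$ with any $\sigma\ge0$.

## 5. On the number of negative eigenvalues

**Corollary 5.1** (dependence on the nonconvexity). *Let $\epsilon\le\frac12$, $\bar\rho\ge1$, and $0\le k\le n$. Consider the problems for which $S$ is positive definite, $E\preceq\bar\rho S$, and $M$ has at most $k$ negative eigenvalues. The worst-case number of rows needed for $\epsilon$-accuracy is within absolute constant factors of*

$$n\min\Big\{n,\frac1{\epsilon^2}\Big\}+n\min\Big\{k,\frac{\bar\rho}{\epsilon^2}\Big\}+k\min\Big\{k,\frac{\bar\rho^{\,2}}{\epsilon^2}\Big\}.$$

*Proof.* These are the problems for which $S^{-1}E$ is dominated by the sequence with $\rho_j=\bar\rho$ for $j\le k$ and $\rho_j=1$ for $j>k$. Let $q_1$, $q_2$, and $q_3$ be the integer parts of the three minima. With $\lambda=\rho/\epsilon$, a pair $i\le j$ is counted in (1.3) exactly when $i\le q_1$, or $i\le q_2$, or both $i\le q_3$ and $j\le k$.

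The numbers of pairs of these three kinds are within a factor of two of $nq_1$, $nq_2$, and $kq_3$, respectively. The sum in (1.3) equals $n\le nq_1$. The result now follows from Theorem 4.2. ∎

For fixed $\epsilon$, this gives (1.4). A bound of order $nk+n/\epsilon^2$ holds even when the inertia is wrong, and the retained rows then determine the inertia.

**Theorem 5.2** (preservation of inertia). *Let $H$ have $k$ negative eigenvalues, and let $M=H$. There is a $w\ge0$, retaining $O(nk+n/\epsilon^2)$ rows, with the following properties.*

(a) *$\operatorname{In}(H+E_w)=\operatorname{In}(H+E)$.*

(b) *If $B$ is nonsingular and $\nu\ne0$, then the eigenvalues of $B(\nu)^{-1}P_w(\nu)$ are real and lie in $[1-\epsilon,1+\epsilon]$.*

*Proof.* Let $|H|=(H^2)^{1/2}$ and $C=|H|+E$. Any null vector of $C$ is a null vector of both $H$ and $A$, and hence of $H+E_w$ for every $w$. After restricting to the range of $C$, we may assume that $C$ is positive definite. Write $|H|-H=UU^T$, where $U$ has $k$ independent columns, and let $Z=C^{-1}U$.

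The eigenvalues of $C^{-1}E$ are at most one. Apply Theorem 3.4 to the vectors $(\epsilon d_l)^{-1/2}C^{-1/2}a_l$, with every $\lambda_j$ equal to $1/\epsilon$ and with the $nk$ equations $(E_w-E)Z=0$. By (3.1), this gives weights with $O(nk+n/\epsilon^2)$ nonzero entries such that

$$-\epsilon C\preceq E_w-E\preceq\epsilon C,\qquad(E_w-E)Z=0.$$

Since $U^TZ$ is positive definite, the whole space is the direct sum of $\operatorname{range}(Z)$ and $\operatorname{null}(U^T)$. The matrix $H+E=C-UU^T$ satisfies $(H+E)Z=U(I-U^TZ)$, and so these subspaces are conjugate with respect to $H+E$. On the second subspace, the quadratic forms of $H+E$ and $C$ agree. Thus, in a basis adapted to the decomposition, the forms of $H+E$ and $H+E_w$ are

$$\begin{pmatrix}S_1&\\&S_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}S_1&\\&\widetilde S_2\end{pmatrix},$$

where $S_2$ is positive definite and $(1-\epsilon)S_2\preceq\widetilde S_2\preceq(1+\epsilon)S_2$. This proves (a). By (2.1), each eigenvalue of $B(\nu)^{-1}P_w(\nu)$ is either one or an eigenvalue of $S_2^{-1}\widetilde S_2$, which proves (b). ∎

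So far $M$ has been fixed. Some restriction on $M$ is needed for a lower bound, because $M=H+E$ requires no rows at all. The last result shows that the term $nk$ persists when $H$ is diagonal and $M$ may be any diagonal matrix.

**Proposition 5.3** (a problem in which no row can be discarded). *Let $1\le k\le n/2$ and $K>1$. There is a matrix (1.1) with correct inertia in which $H$ is diagonal with $k$ negative entries, $D=I$, and $A$ has $k(n-k)$ rows, and which has the following property. If $M$ is diagonal, $S_w$ is positive definite, and at least one weight is zero, then the ratio of the largest to the smallest eigenvalue of $P_w(\nu)^{-1}B(\nu)$ exceeds $K$ for every $\nu>0$.*

*Proof.* Let $X$ be a $k\times(n-k)$ matrix with orthonormal rows and no zero entry; the leading rows of a generic orthogonal matrix will do. Choose $\eta$ with $0<\eta<\min_{i,j}X_{ij}^2/K$. Let $A$ have the rows $(2e_i+\frac12X_{ij}e_{k+j})^T$, and define $H$ by

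$$H+A^TA=\begin{pmatrix}(1+\eta)I&X\\X^T&I\end{pmatrix}.$$

This matrix is positive definite because $(1+\eta)I-XX^T=\eta I$. The matrix $H$ is diagonal. Its first $k$ entries are $1+\eta-4(n-k)<0$, and the others are $1-\frac14\sum_iX_{ij}^2>0$.

Suppose that the row indexed by $(i,j)$ has zero weight. Let $v=(e_i,-X^Te_i)$ and $z=e_{k+j}$, so that

$$v^T(H+E)v=\eta,\qquad z^T(H+E)z=1.$$

Entry $(i,k+j)$ of $S_w$ is zero, and the trailing block of $S_w$ of order $n-k$ is diagonal. Hence $z^TS_wv=-X_{ij}\,z^TS_wz$. The Cauchy–Schwarz inequality for $S_w$ then gives $v^TS_wv\ge X_{ij}^2\,z^TS_wz$. The Rayleigh quotients of the pencil $(H+E,S_w)$ at $z$ and $v$ therefore differ by a factor of at least $X_{ij}^2/\eta>K$. By (2.1), the eigenvalues of this pencil are eigenvalues of $P_w(\nu)^{-1}B(\nu)$. ∎

## 6. Summary and further research

For a fixed $M$ with $M+A^TD^{-1}A$ positive definite, and for $\rho_1\ge2\epsilon$, the worst-case size of an $\epsilon$-accurate weighted active-set preconditioner has been determined to within absolute constants. It depends on the problem only through the eigenvalues of the constraint term relative to $M+A^TD^{-1}A$. For fixed accuracy, each negative eigenvalue of $M$ costs at most $O(n)$ rows, and this order is attained when the cancellation is severe.

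Two matters are left open. First, computing the weights as in section 3 is more expensive than factoring the KKT matrix. It would be useful to have a sampling method that attains a comparable size cheaply. Second, the lower bounds concern the accuracy and the condition number, and do not bound the number of PCG iterations. For example, if the inertia is correct and $H$ has $k$ negative eigenvalues, then $M=|H|$ and $O(n)$ rows place all but $k$ eigenvalues of the preconditioned matrix in a fixed positive interval. The exact trade-off between rows and iterations is not settled here.

## Appendix. Linear algebra

The facts in the first lemma are standard; see Horn and Johnson [6].

**Lemma A.1.** *Let $X$ be symmetric of order $n$.*

(a) *If $T$ is a principal submatrix of order $n-k$, then $\operatorname{eig}_{j+k}(X)\le\operatorname{eig}_j(T)$. For any vector $\alpha$, $\operatorname{eig}_{j+1}(X+\alpha\alpha^T)\le\operatorname{eig}_j(X)$.*

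(b) *If $\varphi$ is concave, then $\sum_j\varphi(\operatorname{eig}_j(X))\le\sum_j\varphi(X_{jj})$.*

(c) *If $P$ is positive definite and $aP\preceq Q\preceq bP$ with $a>0$, then $\operatorname{eig}_j(Q^{-1}X)=\theta_j\operatorname{eig}_j(P^{-1}X)$ for some $\theta_j\in[1/b,1/a]$.*

**Lemma A.2.** *Let $\mathcal T$ be a linear map from $\mathbb R^s$ to a Euclidean space. Every subspace of dimension $d\ge1$ contains a unit vector $y$ with $\|\mathcal Ty\|\le d^{-1}\sum_l\|\mathcal Te_l\|$.*

*Proof.* The map $\mathcal T$ is the sum of the rank-one maps $y\mapsto y_l\mathcal Te_l$, and so its nuclear norm is at most $\sum_l\|\mathcal Te_l\|$. Restriction to a subspace does not increase the nuclear norm. The restriction has $d$ singular values, counting zeros, and the least of them is at most their average. ∎
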